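# GUARANTEED BOUNDS FOR CONVEX MULTISTAGE STOCHASTIC PROGRAMS WITH SUBGAUSSIAN DATA: A POLYLOGARITHMIC INFLATION OF THE INDEPENDENT TREE IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex two-stage stochastic program, any distribution that dominates the data in convex order gives an upper bound. We ask what remains of this principle for multistage programs when only the laws of whole paths are compared. The costs are jointly convex in decisions and data, and the risk of the total cost is monotone in increasing convex order. Suppose that the data consist of $n$ arbitrarily dependent variables in $[-1,1]$ whose linear combinations satisfy the standard subgaussian bound. We prove that the tree of independent fair signs, inflated by a factor $O(\log n)$, gives an upper bound for every such program, with no correction term. A Gaussian version holds without boundedness. We also prove that no constant inflation suffices. Even for linear programs whose data are dominated by the sign tree in convex order, a factor of order $(\log n/\log\log n)^{1/6}$ can be needed. Thus Talagrand's subgaussian comparison theorem has a nonanticipative version, but not a dimension-free one.

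**Key words.** bounds, convex stochastic dominance, causal couplings, subgaussian comparison, risk measures, multistage stochastic programs

**AMS subject classifications.** 90C15, 60E15, 60G42

## 1. Introduction

We study the risk-averse multistage problem

$$
v(P):=\inf\big\{\rho\big(Q(x_0,\xi_1,x_1,\dots,\xi_T,x_T)\big):\ x_t\lhd\sigma(\xi_1,\dots,\xi_t)\big\}. \tag{1.1}
$$

The scenario process $\xi=(\xi_1,\dots,\xi_T)$ is integrable, with $\xi_t\in\mathbb R^{m_t}$. Its path law $P$ lives on $\mathbb R^n$, where $n=m_1+\dots+m_T$. The decisions are integrable finite-dimensional vectors, and $\lhd$ denotes measurability. We call (1.1) a *convex program* if the following conditions hold.

- **(C1)** $Q$ is proper, lower semicontinuous, and jointly convex. It may take the value $+\infty$, so constraints are included.
- **(C2)** $\rho(Y)\le\rho(Y')$ whenever $\mathbb E[Y-c]_+\le\mathbb E[Y'-c]_+$ for all $c\in\mathbb R$.

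Linear programs with random right-hand sides satisfy (C1). The expectation, the average value-at-risk, and mixtures of the latter satisfy (C2).

Maggioni and Pflug [13] proposed to generate scenarios *under dominance*. One looks for a finite tree $\bar P$, chosen without reference to $Q$, such that $v(P)\le v(\bar P)$. They worked with the law of the whole path rather than with its conditional distributions. Their upper tree dominates $P$ in convex order, but the proof of the bound also uses a particular nonanticipative assignment of paths to scenarios. This leaves open how much dominance of path laws gives on its own.

We answer this question for the most tractable trees, those with independent stages. Let $B_n$ be the uniform law on $\{-1,1\}^n$, which we call the *sign tree*. Write $\lambda P$ for the law of $\lambda\xi$ and $|\cdot|$ for the Euclidean norm. We say that $P$ is *subgaussian* if

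$$
\mathbb E\,e^{\langle a,\xi\rangle}\le e^{|a|^2/2}\qquad\text{for all }a\in\mathbb R^n. \tag{1.2}
$$

This implies $\mathbb E\xi=0$. Every law dominated by $B_n$ in convex order is subgaussian and supported in $[-1,1]^n$. Condition (1.2) does not involve the order in which the data are revealed.

**Review of related work.** A recent survey of guaranteed bounds is [14].

*Two-stage programs.* Here convex dominance suffices, by Strassen's theorem [18]. Moreover, a single law dominates all subgaussian laws. Talagrand [19] proved this for positively homogeneous test functions. Van Handel [20], building on Liu [12], obtained the following form.

**THEOREM 1.1** (see [20]). *There is a universal constant $c$ such that $\mathbb Ef(\xi)\le\mathbb Ef(cG)$ for every subgaussian $\xi$ in $\mathbb R^n$ and every convex $f:\mathbb R^n\to\mathbb R$, where $G$ is standard Gaussian.*

Further proofs and consequences appear in [8, 17, 23], and related comparisons for random signs in [24]. The couplings in these results may use all of $\xi$ at once, so they do not transfer nonanticipative policies.

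*Multistage programs.* Barycentric bounds [6, 7] rely on structure in the conditional distributions, such as linear autoregression. The bounds in [10, 11] use couplings that respect the filtrations, as does the nested distance [16]. The upper tree in [13] allows general dependence, but it inherits that dependence. It therefore generally lacks the stagewise independence used by stochastic dual dynamic programming [15].

**The contribution of this paper.** We prove the following.

1. If $P$ is subgaussian and supported in $[-1,1]^n$, then every convex program satisfies
$$
v(P)\le v(\lambda_nB_n),\qquad \lambda_n:=154\big\lceil\tfrac12\log_2(2n)\big\rceil \tag{1.3}
$$
(Theorem 3.1). One stagewise independent tree thus serves all these processes, costs, and risk functionals.
2. Without boundedness, the same holds with Gaussian noise inflated by $O(\log n)$. A version for other bounded nondegenerate stagewise independent trees also follows (section 4).
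3. No universal constant can replace the logarithm, for either the sign tree or Gaussian noise (Theorem 5.1).

To summarize, let $\Lambda(n)$ be the infimum of all $\lambda\ge0$ such that $v(P)\le v(\lambda B_n)$ for every $P$ dominated by $B_n$ in convex order, every division of the $n$ coordinates into stages, and every convex program. With only one random stage the corresponding factor is $1$. In general, for a universal $c>0$ and all large $n$,

$$
c\Big(\frac{\log n}{\log\log n}\Big)^{1/6}\le\Lambda(n)\le\lambda_n. \tag{1.4}
$$

To our knowledge, neither inequality was known.

The upper bound repeatedly separates a noisy observation into a forecast and an innovation, an idea from filtering [9]. It is guided by Duncan's relation between information and filtering error [4] and by the estimation-theoretic proofs of the static theorem [22, 23]. It does not use Theorem 1.1. The lower bound borrows the elimination scheme familiar from online load balancing [1].

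Section 2 introduces the dominance relations. Section 3 proves (1.3), and section 4 treats other bounding models. Section 5 constructs the example behind the lower bound, and section 6 concludes.

## 2. Bounding stochastic programs by dominance

**DEFINITION 2.1** (stochastic dominance). *Let $\xi\sim P$, and let $\bar P$ be another law on $\mathbb R^n$ with a finite first moment.*

(i) *We write $P\prec_{CXD}\bar P$ if $\int f\,dP\le\int f\,d\bar P$ for all convex $f$.*

(ii) *A process $\eta$ is* generated online *from $\xi$ if $\eta_t=f_t(\xi_1,\dots,\xi_t,U)$ for measurable maps $f_t$ and a random seed $U$ independent of $\xi$.*

(iii) *We write $P\prec_{CCX}\bar P$* (causal convex dominance) *if some $\eta\sim\bar P$ is generated online from $\xi$ and satisfies $\mathbb E[\eta\mid\xi]=\xi$.*

A joint law of $(\xi,\eta)$ can be realized as in (ii) exactly when $\eta_{\le t}$ is conditionally independent of $\xi$ given $\xi_{\le t}$, for each $t$. These are the causal couplings of [2]. By Strassen's theorem, dropping the online requirement in (iii) gives (i).

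The relation $\prec_{CCX}$ is transitive, by composition with independent seeds. It is preserved when both laws are scaled by the same factor and when consecutive stages are merged. If $\bar P$ is centered, then $P\prec_{CCX}\lambda\bar P$ implies $P\prec_{CCX}\lambda'\bar P$ for $\lambda'\ge\lambda>0$. Indeed, use the online sample of $\bar P$ with probability $\lambda/\lambda'$ and an independent sample otherwise.

The next lemma is the standard argument behind the upper bounds in [10, 11, 13].

**LEMMA 2.2.** *If $P\prec_{CCX}\bar P$, then $v(P)\le v(\bar P)$ for every convex program.*

*Proof.* Given a policy $\bar x$ for $\bar P$, put

$$
x_t:=\mathbb E[\bar x_t(\eta_1,\dots,\eta_t)\mid\xi]. \tag{2.1}
$$

This is an integrable function of $\xi_1,\dots,\xi_t$. By Jensen's inequality, $[Q(x,\xi)-c]_+\le\mathbb E\big[[Q(\bar x,\eta)-c]_+\mid\xi\big]$ for every $c$. Take expectations and apply (C2). □

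*Remark* (an elementary bound). If $P\prec_{CXD}B_n$, then $P\prec_{CCX}TB_n$. To see this, select one stage uniformly at random, apply Strassen's theorem to that stage, and fill the other stages with independent signs. The next section replaces this factor $T$ by $O(\log n)$.

## 3. Bounding multistage programs by the sign tree

**THEOREM 3.1.** *Let $P$ be subgaussian and supported in $[-1,1]^n$. Suppose that its support lies in a linear subspace of dimension $r\ge1$, and let $K=\lceil\frac12\log_2(2r)\rceil$. Then*

$$
P\prec_{CCX}154K\,B_n.
$$

*In particular, taking $r=n$, inequality (1.3) holds for every convex program.*

It suffices to treat each coordinate as a separate stage. In this section, therefore, $\xi_1,\dots,\xi_n$ are scalars. Define

$$
\mathcal C:=\big\{\mathbb E[\varepsilon\mid\xi]:\ \varepsilon\sim B_n\text{ is generated online from }\xi\big\}.
$$

This set is convex, since the seed may choose between two generators. We must show that $\xi\in154K\,\mathcal C$.

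### 3.1. Two ways of generating independent signs

**LEMMA 3.2.** *Let $D$ be generated online from $\xi$. If $|D_i|\le b$ and $\mathbb E[D_i\mid D_{<i}]=0$ for all $i$, then $\mathbb E[D\mid\xi]\in b\,\mathcal C$.*

*Proof.* Using a fresh seed for each $i$, draw a sign $\varepsilon_i$ with conditional mean $D_i/b$. Then $\mathbb E[\varepsilon_i\mid D_{<i},\varepsilon_{<i}]=0$, so $\varepsilon\sim B_n$. Also $\mathbb E[\varepsilon\mid\xi]=\mathbb E[D\mid\xi]/b$. □

The second construction requires no martingale property, but the Euclidean norm of the entire path must be small.

**LEMMA 3.3.** *Let $u_i$ be a function of $\xi_{\le i}$ for each $i$. If*

$$
\mathbb Eu=0,\qquad |u_i|\le\tfrac1{10},\qquad \mathbb E\,e^{|u|^2}\le\tfrac{11}{10},
$$

*then $u\in5\,\mathcal C$.*

*Proof.* First regard $u$ as a fixed sequence. We recursively construct numbers $a_i$, random signs $Y_i$, and a process $Z_i$ with $Z_0=1$. Let $I_i$ be the indicator of the event $\{\max_{j<i}Z_j\le2\}$, and put

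$$
a_i:=\frac{u_i}{2\,\mathbb EI_i}.
$$

Given $Y_{<i}$, draw $Y_i$ with mean $a_iI_i$, and set

$$
Z_i:=Z_{i-1}(1+a_iI_iY_i)\,e^{-a_i^2}.
$$

Suppose that the construction is valid before step $i$. Since $1+a^2\le e^{a^2}$, the sequence $Z_0,\dots,Z_{i-1}$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb EI_i\ge1/2$. Hence $|a_i|\le|u_i|$, and step $i$ is valid as well.

The number $a_i$ depends only on $u_1,\dots,u_i$, and $\mathbb EY=u/2$. After first exceeding $2$, the process $Z$ cannot increase, so $Z_n\le2\cdot\frac{11}{10}$. The density of $Y$ with respect to $B_n$ is therefore

$$
\prod_i(1+a_iI_iY_i)=Z_ne^{|a|^2}\le\tfrac{11}{5}\,e^{|u|^2}.
$$

Now apply the construction to the random sequence $u$. The resulting $Y$ is generated online, and $\mathbb E[Y\mid\xi]=u/2$. Its unconditional law $\mu$ is centered and has density at most $121/50<5/2$. Thus $B_n$ is a mixture of $\mu$, with weight $2/5$, and another centered law $\mu'$, with weight $3/5$.

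Let $\varepsilon=Y$ with probability $2/5$, and otherwise let $\varepsilon$ be an independent sample of $\mu'$. Then $\varepsilon\sim B_n$ and $\mathbb E[\varepsilon\mid\xi]=u/5$. □

### 3.2. A cascade of forecasts

Put $\zeta^0:=\xi$. For $k=1,\dots,K$, define processes $W^k$ and $\zeta^k$ as follows. Using independent seeds $U^k_i$, draw $W^k_i\in\{-1,1\}$ with conditional mean $\zeta^{k-1}_i/3$. Then set

$$
\zeta^k_i:=\mathbb E\big[\zeta^{k-1}_i\mid W^k_1,\dots,W^k_{i-1}\big].
$$

Thus $W^k$ is a noisy observation of $\zeta^{k-1}$, and $\zeta^k$ is the forecast made from it. Every sign pattern has positive probability, so $\zeta^k_i$ is an everywhere defined function of $W^k_{<i}$. All these processes are generated online from $\xi$. Moreover, $|\zeta^k_i|\le1$ and $\mathbb E\zeta^k=0$.

Define the noise and the innovation of round $k$ by

$$
N^k:=W^k-\zeta^{k-1}/3,\qquad D^k:=W^k-\zeta^k/3.
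$$

Telescoping gives

$$
\xi=\zeta^k+3\sum_{j=1}^k(D^j-N^j). \tag{3.1}
$$

We use the filtrations

$$
\mathcal H_i:=\sigma\big(\xi,\ W^l_{\le i}:1\le l\le K\big),\qquad
\mathcal G^j_i:=\sigma\big(W^l_{\le i}:j\le l\le K\big).
$$

They have the following properties.

- **(a)** Each $N^j$ is a martingale difference sequence for $\mathcal H$. Each $\zeta^k$, including $\zeta^0$, is predictable for $\mathcal H$.
- **(b)** $D^j$ is a martingale difference sequence for $\mathcal G^j$. Each $\zeta^k$ with $k\ge j$ is predictable for $\mathcal G^j$.

Property (a) and the predictability in (b) follow from the construction. For the rest of (b), observe that $(W^l_{<i})_{l>j}$ is a function of $W^j_{<i}$ and of seeds independent of $W^j$. Hence

$$
\mathbb E[W^j_i\mid\mathcal G^j_{i-1}]=\mathbb E[W^j_i\mid W^j_{<i}]=\zeta^j_i/3.
$$

The key estimate says that each round halves the size of the forecast. To control rare scenarios, we prove it under an arbitrary change of measure, at a cost determined by the relative entropy $\mathrm{KL}$.

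**PROPOSITION 3.4.** *Let $\Pi$ be the law of $(\xi,W^1,\dots,W^K)$. Let $\nu$ be a probability measure with $h:=\sqrt{2\,\mathrm{KL}(\nu\|\Pi)}<\infty$, and put $s_k:=(\mathbb E_\nu|\zeta^k|^2)^{1/2}$. Then*

$$
s_k\le\tfrac12s_{k-1}+(6k+1)h,\qquad k=1,\dots,K. \tag{3.2}
$$

Here each $\zeta^k$ remains the function defined under $\Pi$.

*Proof.* For a probability measure $\Gamma$ and a bounded function $F$, the variational formula for entropy [3, Chapter 4] states that

$$
\log\mathbb E_\Gamma e^F=\sup_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\Gamma)\}. \tag{3.3}
$$

Let $Y$ and $V\ge0$ be bounded, with $\mathbb E_\Gamma e^{\theta Y-\theta^2V/2}\le1$ for all real $\theta$. Applying (3.3) and optimizing over $\theta$ gives

$$
|\mathbb E_\nu Y|\le\sqrt{2\,\mathrm{KL}(\nu\|\Gamma)\;\mathbb E_\nu V}. \tag{3.4}
$$

*Step 1: the martingale terms.* In its respective filtration, each $N^j_i$ and $D^j_i$ is a conditionally centered sign. Hoeffding's lemma [3, Chapter 2] bounds its conditional moment generating function by $e^{\theta^2/2}$. Successive conditioning shows that (3.4) applies with $\Gamma=\Pi$ to the inner product with any bounded predictable process $\varphi$, taking $V=|\varphi|^2$. By (a) and (b), for $j\le k$,

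$$
|\mathbb E_\nu\langle\zeta^k,N^j\rangle|\le hs_k,\qquad
|\mathbb E_\nu\langle\zeta^k,D^j\rangle|\le hs_k,\qquad
|\mathbb E_\nu\langle\zeta^{k-1},N^k\rangle|\le hs_{k-1}. \tag{3.5}
$$

*Step 2: the correlation with $\xi$.* Let $\Pi_k$ and $\nu_k$ be the marginals on $(\xi,W^1,\dots,W^k)$, and let $\Gamma:=\Pi_{k-1}\otimes B_n$. Under $\Gamma$, the vector $\xi$ has law $P$ and is independent of $\zeta^k$. By (1.2), inequality (3.4) applies to $Y=\langle\zeta^k,\xi\rangle$ and $V=|\zeta^k|^2$. Furthermore,

$$
\log\frac{d\Pi_k}{d\Gamma}=\sum_i\log\Big(1+\tfrac13\zeta^{k-1}_iW^k_i\Big)\le\tfrac13\langle\zeta^{k-1},N^k\rangle+\tfrac19|\zeta^{k-1}|^2.
$$

Since $\mathrm{KL}(\nu_k\|\Pi_k)\le h^2/2$, the last bound in (3.5) gives

$$
2\,\mathrm{KL}(\nu_k\|\Gamma)\le h^2+\tfrac23hs_{k-1}+\tfrac29s_{k-1}^2\le\big(h+\tfrac12s_{k-1}\big)^2.
$$

Consequently, $\mathbb E_\nu\langle\zeta^k,\xi\rangle\le(h+\frac12s_{k-1})s_k$.

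*Step 3: conclusion.* Take the inner product of (3.1) with $\zeta^k$ and integrate with respect to $\nu$. The preceding steps yield

$$
s_k^2\le\big(h+\tfrac12s_{k-1}\big)s_k+6khs_k,
$$

which proves (3.2). □

### 3.3. The guaranteed bound

*Proof of Theorem 3.1.* Let $g$ be an independent standard Gaussian vector in the $r$-dimensional subspace containing $\xi$. By (1.2),

$$
\mathbb E\,e^{|\xi|^2/4}=\mathbb E\,e^{\langle g,\xi\rangle/\sqrt2}\le\mathbb E\,e^{|g|^2/4}=2^{r/2}. \tag{3.6}
$$

For $\nu$ as in Proposition 3.4, formula (3.3) now gives $s_0^2\le2h^2+2r$. Iterating (3.2) and using $2^K\ge\sqrt{2r}$, we obtain

$$
s_K\le2^{-K}\big(\sqrt2\,h+\sqrt{2r}\big)+2(6K+1)h\le1+15Kh.
$$

Therefore $\mathbb E_\nu|\zeta^K|^2\le2+900K^2\,\mathrm{KL}(\nu\|\Pi)$ for every such $\nu$. Another application of (3.3) gives

$$
\mathbb E\exp\Big(\frac{|\zeta^K|^2}{900K^2}\Big)\le e^{1/450}<\frac{11}{10}.
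$$

By Jensen's inequality, $u:=\mathbb E[\zeta^K\mid\xi]/(30K)$ satisfies the exponential bound in Lemma 3.3. It is also adapted and centered, with $|u_i|\le1/30$. Hence $\mathbb E[\zeta^K\mid\xi]\in150K\,\mathcal C$.

Since $|D^j_i|\le4/3$, property (b) and Lemma 3.2 give $3\,\mathbb E[D^j\mid\xi]\in4\,\mathcal C$. Property (a) gives $\mathbb E[N^j\mid\xi]=0$. Conditioning (3.1) on $\xi$ and using the convexity of $\mathcal C$, we conclude that

$$
\xi=\mathbb E[\zeta^K\mid\xi]+3\sum_{j=1}^K\mathbb E[D^j\mid\xi]\in154K\,\mathcal C.
$$

The bound on optimal values follows from Lemma 2.2. □

*Remark* (policies). Formula (2.1) turns any feasible policy on the inflated tree into a feasible policy for $P$ with no greater risk. The policy depends on $P$, but the number $v(\lambda_nB_n)$ does not.

*Remark* (a smaller inflation with a correction term). Suppose that $\rho=\mathbb E$ and $Q(x,y)\le Q(x,y')+L|y-y'|$ for all $x,y,y'$. Run the cascade for any number $k\ge1$ of rounds. Taking $\nu=\Pi$ in (3.2) gives $\mathbb E|\zeta^k|\le2^{-k}\sqrt n$, while $\xi-\mathbb E[\zeta^k\mid\xi]\in4k\,\mathcal C$. The proof of Lemma 2.2 then gives

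$$
v(P)\le v(4kB_n)+2^{-k}L\sqrt n.
$$

When $L=O(\sqrt n)$, the correction per coordinate is $O(2^{-k})$, uniformly in the horizon.

*Example.* Let $(X_t)$ be a stationary Markov chain whose transition operator has norm $\gamma<1$ on centered square-integrable functions. Let $f(X_t)$ be centered, with $|f|\le1$, and put $\sigma^2=(1+\gamma)/(1-\gamma)$. By [5],

$$
\mathbb E\exp\Big(\sum_ta_tf(X_t)\Big)\le e^{\sigma^2|a|^2/2}.
$$

The process $\xi_t=f(X_t)$ need not be Markovian. Theorem 3.1, applied to $\xi/\sigma$, gives $v(P)\le v(\sigma\lambda_TB_T)$ for every convex program.

## 4. Bounds based on other models

### 4.1. Gaussian models

The following is a nonanticipative counterpart of Theorem 1.1.

**THEOREM 4.1.** *There is a universal constant $C$ with the following property. Let $\Sigma$ be positive definite, and suppose that $\xi\sim P$ satisfies $\mathbb E\,e^{\langle a,\xi-\mu\rangle}\le e^{a^\top\Sigma a/2}$ for all $a\in\mathbb R^n$. Then*

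$$
P\prec_{CCX}\mathcal N\big(\mu,\ C^2\log^2(2n)\,\Sigma\big).
$$

*Proof.* We again use scalar stages. The Cholesky factor of $\Sigma$ and its inverse are lower triangular, so both preserve online generation. We may therefore assume that $\mu=0$ and $\Sigma=I$.

Suppose first that $|\xi_i|\le\sqrt M$ for an integer $M$. Let $J:\mathbb R^n\to\mathbb R^{nM}$ replace each coordinate $y_i$ by $M$ consecutive copies of $y_i/\sqrt M$. Then $J^\top J=I$, and $J\xi$ satisfies Theorem 3.1 with $r=n$. We obtain online signs $\varepsilon\sim B_{nM}$ with $\lambda_n\mathbb E[\varepsilon\mid\xi]=J\xi$.

Multiply each sign by the absolute value of an independent standard normal variable, and apply $J^\top$. The result is a standard Gaussian vector $G$, generated online, with

$$
\sqrt{\pi/2}\;\lambda_n\,\mathbb E[G\mid\xi]=\xi.
$$

The factor does not depend on $M$.

In general, put $w^R_i:=\xi_i\mathbb 1_{\{|\xi_i|>R\}}$ and $\xi^R:=\xi-w^R+\mathbb Ew^R$. By (3.6) and dominated convergence, $\mathbb E\,e^{|w^R|^2/4}\le2$ for large $R$. A real variable $Y$ with $\mathbb E\,e^{Y^2/4}\le2$ satisfies $\mathbb E\,e^{\theta(Y-\mathbb EY)}\le e^{c_1\theta^2}$ for all $\theta$, with $c_1$ universal [21, Chapter 2]. Apply this to the projections of $w^R$ and use the Cauchy–Schwarz inequality. It follows that $\xi^R/c_2$ is subgaussian for a universal $c_2$.

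The bounded case now provides standard Gaussian vectors $G^R$, generated online from $\xi$, such that

$$
\lambda\,\mathbb E[G^R\mid\xi]=\xi^R,\qquad \lambda:=c_2\sqrt{\pi/2}\;\lambda_n.
$$

Along a sequence $R\to\infty$, the pairs $(\xi,G^R)$ converge in law to a pair $(\xi,G)$. Both marginals are fixed. Hence $\mathbb E[f(\xi)\phi(G^R)]\to\mathbb E[f(\xi)\phi(G)]$ for bounded measurable $f$ and continuous $\phi$ of at most linear growth. This follows by approximating $f$ in $L^2(P)$ by bounded continuous functions.

Since $\xi^R\to\xi$ in $L^1$, we get $\lambda\mathbb E[G\mid\xi]=\xi$. The identities

$$
\mathbb E\big[(f(\xi)-\mathbb E[f(\xi)\mid\xi_{\le i}])\,\phi(G^R_{\le i})\big]=0,
$$

which express causality, also pass to the limit. □

### 4.2. Other stagewise independent trees

**COROLLARY 4.2.** *Let $\bar P$ be the law of independent centered vectors $\eta_1,\dots,\eta_T$. Suppose that $m_t\le m$, $|\eta_t|\le\beta$, and $\Sigma_t:=\operatorname{Cov}(\eta_t)\succeq\sigma^2I$ with $\sigma>0$. Then*

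$$
P\prec_{CXD}\bar P\quad\Longrightarrow\quad P\prec_{CCX}\lambda\bar P,\qquad \lambda:=\sqrt m\,(\beta/\sigma)^2\lambda_n.
$$

*Proof.* Convex dominance and Hoeffding's lemma show that $\xi/\beta$ is subgaussian and lies in $[-1,1]^n$. Thus $P\prec_{CCX}\beta\lambda_nB_n$.

Put $\alpha:=\sigma^2/(\beta\sqrt m)$. Given $\varepsilon\sim B_n$, draw the stages independently, using the density $y\mapsto1+\alpha\langle\varepsilon_t,\Sigma_t^{-1}y\rangle$ with respect to the law of $\eta_t$. This density is nonnegative, has barycenter $\alpha\varepsilon_t$, and averages to $1$ over $\varepsilon_t$. Hence $\alpha B_n\prec_{CCX}\bar P$, and transitivity completes the proof. □

For a fixed one-stage law, the factor is $O(\log T)$. The corollary also gives lower bounds. If $\bar P$ is the true model and $\underline P\prec_{CXD}\bar P$ is any finite tree, then $v(\lambda^{-1}\underline P)\le v(\bar P)$, whatever its branching structure.

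## 5. The inflation cannot be constant: An example

**THEOREM 5.1.** *Let $q\ge5$ be prime and $T=q^3$. There are a finite tree $P\prec_{CXD}B_n$ with $T$ random stages and $n\le T(q+1)^{T+1}$, a risk-neutral convex program, and a number $M>0$ such that*

$$
v(P)\ge\frac{q-1}{3}M,\qquad v(\lambda B_n)\le5\lambda^2M,\qquad v\big(\mathcal N(0,\lambda^2I)\big)\le5\lambda^2M
$$

*for all $\lambda\ge0$. Thus neither model gives an upper bound when $\lambda^2<(q-1)/15$.*

*For each fixed $\lambda\ge1$, the first two inequalities also hold for a feasible linear program with random right-hand sides.*

At each stage, the decision maker must prepare for $q+1$ possible quadratic charges. Which one applies is determined only afterward. The charges accumulate over all stages, although few bits are needed to describe them.

### 5.1. One block

The affine plane $\mathbb F_q^2$ has $q+1$ directions, numbered $0,\dots,q$. Each direction consists of $q$ parallel lines with $q$ points each. Two distinct points lie on exactly one common line. Number the lines of each direction, and let $\ell_j(a)$ be the number of the line of direction $j$ through $a$.

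A *word* is an element of $\{-1,1\}^q$. For a tuple of words $\omega=(\omega_0,\dots,\omega_q)$, define $z=z(\omega)\in\mathbb R^{q^2}$ by

$$
z_a:=q^{-1/2}\prod_{j=0}^q\omega_j(\ell_j(a)),\qquad a\in\mathbb F_q^2.
$$

Then $|z|^2=q$. For a line $\ell$, let $z_\ell$ be the unit vector that agrees with $z$ on $\ell$ and vanishes elsewhere. Put

$$
H_j(\omega):=\sum_{\ell\text{ of direction }j}z_\ell z_\ell^\top,\qquad A_j(\omega):=H_j(\omega)-\frac{I}{q+1}.
$$

The matrix $H_j$ is an orthogonal projection of rank $q$.

**LEMMA 5.2.** *The matrix $A_j(\omega)$ does not depend on $\omega_j$, and*

$$
\sum_{j=0}^qA_j(\omega)=zz^\top. \tag{5.1}
$$

*Proof.* Changing $\omega_j$ only changes the signs of the vectors $z_\ell$ of direction $j$. For the identity, an off-diagonal entry of $\sum_jH_j$ equals $z_az_b$, because exactly one line contains both points. Each diagonal entry equals $(q+1)/q=1+z_a^2$. □

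### 5.2. The scenario process

Consider a complete $(q+1)$-ary tree of height $T$, which we call the *tournament*. Its leaves have height $0$ and carry independent uniform words. Each inner vertex $u$ carries an index $J_u$, uniform on $\{0,\dots,q\}$. All words and indices are independent.

Each vertex of height $t$ receives a list of $q^t$ words. The list of a leaf is its own word. The list of an inner vertex $u$ is obtained by discarding the list of child $J_u$ and concatenating the other $q$ lists in order.

A *block* of height $t\ge1$ is a pair $g=(u,i)$, where $u$ has height $t$ and $1\le i\le q^{t-1}$. Let $\omega^g$ consist of the $i$th words of all $q+1$ children of $u$. Define

$$
\xi_g:=\kappa\,z(\omega^g),\qquad \kappa:=q^{-1/2}\,\mathbb E|e_1+\dots+e_q|,
$$

where $e_1,\dots,e_q$ are independent fair signs. Their normalized sum has second moment $1$ and fourth moment at most $3$. Hölder's inequality therefore gives $1/3\le\kappa^2\le1$.

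The stage vector $\xi_t$ collects all blocks of height $t$. Its dimension is $(q+1)^{T-t}q^{t+1}$, so $n\le T(q+1)^{T+1}$. Let $P$ be the law of $\xi$.

**LEMMA 5.3.** $P\prec_{CXD}B_n$.

*Proof.* For each block $g=(u,i)$, take fresh independent fair signs $e_{g,a}$, $a\in\mathbb F_q^2$. If $\ell$ is the line of direction $J_u$ through $a$, set

$$
\varepsilon_{g,a}:=\sqrt q\;z_a(\omega^g)\;e_{g,a}\operatorname{sign}\Big(\sum_{b\in\ell}e_{g,b}\Big).
$$

The sum is nonzero because $q$ is odd. The product of the last two factors has mean $\kappa/\sqrt q$, so $\mathbb E[\varepsilon\mid\xi]=\xi$. It remains to show that $\varepsilon\sim B_n$.

Condition on all indices $J_u$. Each leaf word either reaches the list of the root or is the discarded word $\omega^g_{J_u}$ of exactly one block. Reveal the root list first. Then reveal the discarded words and the signs $e_{g,a}$ in *decreasing* order of height.

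When height $t$ is reached, the retained words of its blocks are known, and its discarded words are still independent and uniform. On a line $\ell$ of direction $J_u$, the vector $\varepsilon_g$ is therefore a known sign pattern multiplied coordinatewise by

$$
\tau\operatorname{sign}\Big(\sum_{b\in\ell}e_{g,b}\Big)(e_{g,a})_{a\in\ell}.
$$

Here $\tau$ is the entry of the discarded word belonging to $\ell$. This vector is uniform on $\{-1,1\}^q$. Different lines and blocks use independent variables. Thus $\varepsilon\sim B_n$, and Jensen's inequality proves the lemma. □

### 5.3. The optimization problem

A *certificate* $\sigma$ is formed as follows. Start at the root. At each inner vertex $u$ that is reached, choose a child index $j_u$ to discard, and continue to the other $q$ children. Finally, assign a word to each leaf that is reached. Let $\mathcal S$ be the set of certificates.

Write $g\in\sigma$ if the vertex of the block $g$ is reached. A certificate has $q^{T-t}q^{t-1}$ blocks of height $t$, so its total number of blocks is

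$$
M:=Tq^{T-1}=q^{T+2}.
$$

It reaches $q^T$ leaves and at most $q^T$ inner vertices. Hence

$$
\log|\mathcal S|\le q^T\big(q\log2+\log(q+1)\big)\le2q^{T+1}=2M/q. \tag{5.2}
$$

A certificate determines the list of every vertex that it reaches. For $g=(u,i)\in\sigma$, it therefore determines all words of $\omega^g$ except the one numbered $j_u$. By Lemma 5.2, the matrix $A^\sigma_g:=A_{j_u}(\omega^g)$ is well defined.

At stage $t$, the decision consists of one symmetric matrix $X_g$ for each block of height $t$. With $\langle A,X\rangle=\operatorname{tr}(AX)$, the cost is

$$
Q(X,y):=\begin{cases}\displaystyle\max_{\sigma\in\mathcal S}\sum_{g\in\sigma}\langle A^\sigma_g,X_g\rangle&\text{if }X_g\succeq y_gy_g^\top\text{ for all }g,\\[2mm] +\infty&\text{otherwise.}\end{cases} \tag{5.3}
$$

The constraints are closed and jointly convex, so (C1) holds. We take $\rho=\mathbb E$.

### 5.4. Comparison of the optimal values

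*Proof of Theorem 5.1. The value under $P$.* Fix a feasible policy. We bound the maximum in (5.3) from below by using the certificate $\sigma^*$ formed from the actual indices and leaf words.

Let $g=(u,i)$ have height $t$. Both $\omega^g$ and $X_g$ are functions of the leaf words and of the indices at heights below $t$. The event $\{g\in\sigma^*\}$ depends only on indices at heights above $t$. Consequently, $J_u$ is independent of all three jointly. Averaging over $J_u$ and using (5.1), with $z=z(\omega^g)$, gives

$$
\mathbb E\big[\mathbb 1_{\{g\in\sigma^*\}}\langle A_{J_u}(\omega^g),X_g\rangle\big]
=\frac{\mathbb E\big[\mathbb 1_{\{g\in\sigma^*\}}\,z^\top X_gz\big]}{q+1}
\ge\frac{\kappa^2q^2}{q+1}\,\mathbb P(g\in\sigma^*).
$$

The inequality uses $X_g\succeq\kappa^2zz^\top$. Summing over $g$ yields $v(P)\ge M(q-1)/3$.

*The values under the independent models.* Let the data be $\lambda\eta$, where $\eta\sim B_n$ or $\eta\sim\mathcal N(0,I)$. Use the policy $X_g=\lambda^2\eta_g\eta_g^\top$. We claim that every $A=A^\sigma_g$ satisfies

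$$
\log\mathbb E\exp(\theta\,\eta_g^\top A\eta_g)\le\theta+2q\theta^2,\qquad 0\le\theta\le\tfrac14. \tag{5.4}
$$

We use the inequality $-\frac12\log(1-2y)\le y+2y^2$, valid for $|y|\le1/4$.

The matrix $A$ has eigenvalue $q/(q+1)$ with multiplicity $q$, and eigenvalue $-1/(q+1)$ with multiplicity $q^2-q$. Thus $\operatorname{tr}A\le1$ and $\operatorname{tr}A^2\le q$. Diagonalizing proves (5.4) in the Gaussian case.

In the sign case,

$$
\eta_g^\top A\eta_g=\sum_\ell S_\ell^2-\frac{q^2}{q+1},\qquad S_\ell:=\langle z_\ell,\eta_g\rangle,
$$

where the sum runs over $q$ parallel lines. The variables $S_\ell$ are independent and subgaussian. The argument used for (3.6) gives $\mathbb E\,e^{\theta S_\ell^2}\le(1-2\theta)^{-1/2}$, and (5.4) follows again.

The blocks of $\eta$ are independent. Taking $\theta=1/q$ and using (5.2), we obtain

$$
\mathbb E\max_\sigma\sum_{g\in\sigma}\eta_g^\top A^\sigma_g\eta_g
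\le\frac1\theta\log\sum_\sigma\mathbb E\exp\Big(\theta\sum_{g\in\sigma}\eta_g^\top A^\sigma_g\eta_g\Big)
\le q\Big(\frac{2M}{q}+\frac{3M}{q}\Big)=5M.
$$

This proves both upper estimates.

*A linear program.* For fixed $\lambda\ge1$, replace the constraints in (5.3) by

$$
(y_g,X_g)\in\operatorname{conv}\big\{(\lambda e,\lambda^2ee^\top):e\in\{-1,1\}^{q^2}\big\}.
$$

These constraints are polyhedral and imply the original ones, so the lower estimate for $v(P)$ remains valid. They can be met under $P$, because $\xi_g\in[-\lambda,\lambda]^{q^2}$. The policy used for $\lambda B_n$ is still feasible. One final-stage epigraph variable makes the objective linear. □

**COROLLARY 5.4.** *The bounds (1.4) hold.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, let $n$ be large and put $y=(\log n/\log\log n)^{1/3}$. Bertrand's postulate gives a prime $q\ge5$ with $y/3\le q\le y$. The dimension $n_q$ of the example satisfies $\log n_q\le2q^3\log q\le\log n$.

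Append $n-n_q$ zero coordinates on which the cost does not depend. This preserves convex dominance by the sign tree. Theorem 5.1 then gives $\Lambda(n)\ge\sqrt{(q-1)/15}$. □

The example can also be written with $n$ scalar stages, by revealing the coordinates one at a time and keeping the decision dates unchanged.

## 6. Conclusions

For jointly convex programs, dominance of the path law by the sign tree does not give a multistage upper bound, even after inflation by a universal constant. After a logarithmic inflation it does. Boundedness and subgaussian linear combinations are then enough, with no assumption on conditional distributions.

These bounds compare a process with one fixed independent model. Unlike bounds based on refining a partition, they are not designed to converge to $v(P)$. We have not optimized the constant $154$, and we make no claim about the cost of computing the policy (2.1). The exact growth of $\Lambda(n)$ between the two bounds in (1.4) remains open.
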